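\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Slow Convergence to the Thermodynamic Limit\\
in Mean Field Spin Glass Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Guerra-Toninelli interpolation proves the convergence of the quenched
free energy of the Sherrington-Kirkpatrick model for any bounded spin
distribution, once the usual self-overlap counterterm is included. We show
that in this generality no convergence exponent larger than $2/3$ is
possible. For every $\varepsilon>0$ we construct a symmetric spin
distribution with finitely many values, and a temperature, such that at zero
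field the free energy per site is at distance at least
$N^{-2/3-\varepsilon}$ from its limit, for all large $N$. For these models
the superadditivity inequality loses at least $N^{1/3-\varepsilon}$, for
infinitely many $N$. The spins are not of Ising type. Their distribution is
tuned, independently of $N$, so that the Parisi measure vanishes to high
order at the origin. The proof shows that a faster convergence would
contradict the position of the spectral edge of the coupling matrix.
\end{abstract}

\newpage

\section{Introduction}

The purpose of this paper is to find a limit to any quantitative version of
the theorem of Guerra and Toninelli \cite{GT}. They proved that the quenched
pressure $\alpha_N$ of the Sherrington-Kirkpatrick (SK) model converges to
its supremum $\alpha$, because $N\alpha_N$ is superadditive. Their argument
makes no use of the distribution of a single spin. It applies to any bounded
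spins, provided that one subtracts from the exponent half of its variance, a
term which is constant in the Ising case. We ask how fast the convergence
must be in this class, and how much can be lost in the superadditivity
inequality.

The rate of convergence in the glassy phase is a long-standing question. For
Ising spins, a correction $\alpha-\alpha_N$ of order $N^{-\omega}$ has been
proposed with $\omega=2/3$ \cite{PRS}, \cite{Bil}, with $\omega=3/4$
\cite{FPR}, and with $\omega=4/5$ \cite{PST}. The works \cite{Bil} and
\cite{FPR} start from the interpolation of \cite{GT}. The closest rigorous
result is due to Aronow and Lopatto \cite{AL}, who proved
$cN^{-6/7}\le\alpha-\alpha_N\le CN^{-2/3}$ for Ising spins at zero field and
low temperature. In the spherical model, rotation invariance reduces the
problem to the largest eigenvalue of the couplings, and the scale is
$N^{-2/3}$ \cite{BL}. For SK models with finitely many spin values, we have
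not found in the literature any lower bound beyond that of \cite{AL}.

We prove that finitely many spin values suffice to come arbitrarily close to
the spherical exponent. For every sufficiently large even $n$ there are a
symmetric spin distribution with $n$ values, and an inverse temperature
$\beta>1$, such that the model with counterterm, at zero field, satisfies
$$
\alpha-\alpha_N\ge N^{-(2n+3)/(3n-7)}\qquad\mbox{for all large }N.
$$
The exponent tends to $2/3$ as $n$ grows. Hence an argument which is
insensitive to the spin distribution cannot give an exponent above $2/3$. In
particular, neither $3/4$ nor $4/5$ holds for all SK models with finitely many
spin values and full replica symmetry breaking. We obtain no new bound for
Ising spins, and we do not prove a matching upper bound for our examples.

The idea is the following. We tune the spin distribution so that the Parisi
measure gives mass of order $q^\gamma$ to $[0,q]$, with $\gamma$ large. If
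$\alpha-\alpha_N$ were too small, the remainder in Guerra's broken replica
interpolation \cite{G} would be small. We show that the magnetizations of the
clusters at a low level of the hierarchy would then be almost top eigenvectors
of the coupling matrix. Their energy would be pressed against the spectral
edge, and could hardly fluctuate. But Gaussian integration by parts shows that
this energy is correlated with the free energy of the clusters, and we reach a
contradiction.

Section 2 defines the model and collects the facts we quote. Section 3 proves
the lower bound, under an assumption on the Parisi measure near the origin.
Section 4 constructs models which satisfy the assumption, and contains the
main result, Theorem \ref{main}. Section 5 lists some open questions.

\section{The structure of the model}

Let $\nu$ be a symmetric probability measure on $\mathbb R$, with finite
support not reduced to $\{0\}$. Fix a number $Q$ such that $\sigma^2<Q$ on the
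support. For $\sigma\in\mathbb R^N$ we write $s=\sigma/\sqrt N$, so that the
overlap of two configurations is $R=s\cdot s'$. Let $g_{ij}$, $1\le i,j\le N$,
be independent unit Gaussians, and $J=(g+g^T)/\sqrt{2N}$. We define
\begin{equation}\label{Z}
Z_N=\int\exp\Big(\frac\beta2\,\sigma\cdot J\sigma-\frac{\beta^2N}4|s|^4\Big)
\,d\nu^{\otimes N}(\sigma),\qquad \alpha_N=\frac1N E\ln Z_N .
\end{equation}
For Ising spins, $\alpha_N$ is the zero field pressure of \cite{GT}, minus the
constant $\ln2+\beta^2/4$.

Split the sites into two blocks of sizes $N_1,N_2$, with overlaps $R_1,R_2$.
The counterterm in (\ref{Z}) cancels the self-overlap terms in the
interpolation of \cite{GT}, whose derivative is
$\frac{\beta^2}4E\langle N_1R_1^2+N_2R_2^2-NR^2\rangle\ge0$. Thus, for every
$\nu$,
\begin{equation}\label{super}
N\alpha_N\ge N_1\alpha_{N_1}+N_2\alpha_{N_2},\qquad
\alpha\equiv\lim_N\alpha_N=\sup_N\alpha_N .
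\end{equation}

For a probability measure $\mu$ on $[0,Q]$, put $\zeta(q)=\mu([0,q])$, and let
$\Phi$ solve
$$
\partial_q\Phi+\frac{\beta^2}2\big(\partial_x^2\Phi
+\zeta(q)(\partial_x\Phi)^2\big)=0,\qquad
\Phi(Q,x)=\ln\int e^{x\sigma-\beta^2Q\sigma^2/2}d\nu(\sigma).
$$
The Parisi formula for this model (see \cite{MP}, \cite{C}, which build on
\cite{P}) reads
\begin{equation}\label{parisi}
\alpha=\min_\mu\cP(\mu),\qquad
\cP(\mu)=\Phi(0,0)+\frac{\beta^2}4\int q^2d\mu(q).
\end{equation}
Any minimizer is called a Parisi measure. Write $\Phi_j=\partial_x^j\Phi$, and
set
$$
dX_q=\beta^2\zeta(q)\Phi_1(q,X_q)\,dq+\beta\,dW_q,\qquad X_0=0,
$$
$$
\Gamma(q)=E\,\Phi_1(q,X_q)^2,\qquad G(q)=\int_0^q(u-\Gamma(u))\,du,
$$
with $W$ a Brownian motion. We use three standard facts \cite{AC1},
\cite{AC2}, \cite{JT}. They are usually stated for the terminal condition
$\ln\cosh x$, and the proofs apply to ours, which is also strictly convex with
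bounded derivatives.

\begin{itemize}
\item[(P1)] Each $\Phi_j$, $j\ge1$, is bounded uniformly in $\mu$, and
$0<\Phi_2\le Q$. The quantities $\Phi_j$, $\Gamma$, $\cP$ are Lipschitz
functions of $\zeta\in L^1$. They are jointly continuous in $\zeta$, $\beta$,
and the atoms and weights of $\nu$.
\item[(P2)] $\cP$ is convex. Its derivative at $\mu$ in the direction
$\mu'-\mu$ equals $\frac{\beta^2}2\int G\,d(\mu'-\mu)$.
\item[(P3)] Along $(q,X_q)$ one has
$$
d\Phi_j=-\frac{\beta^2\zeta}2\sum_{i=1}^{j-1}\binom ji\Phi_{i+1}\Phi_{j-i+1}\,dq
+\beta\,\Phi_{j+1}\,dW .
$$
In particular $\Gamma'=\beta^2E\,\Phi_2^2$.
\end{itemize}

By (P2), a Parisi measure is carried by the minimum points of $G$. We have
$\Gamma(0)=0$ by symmetry, and $\Gamma<Q$. Therefore a Parisi measure satisfies
\begin{equation}\label{opt}
\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad\mbox{for }q\in\mathrm{supp}\,\mu .
\end{equation}

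\section{A lower bound on the finite size correction}

Throughout this Section, $\mu$ is a Parisi measure such that
\begin{equation}\label{hyp}
\lim_{q\downarrow0}q^{-\gamma}\zeta(q)\in(0,\infty)
\qquad\mbox{for some }\gamma>18 .
\end{equation}
The support of $\mu$ then accumulates at $0$. By (\ref{opt}) we get
$\Gamma'(0)=1$, that is,
\begin{equation}\label{marginal}
\Phi_2(0,0)=1/\beta .
\end{equation}
We always take $N$ large. Constants $c,C$, and those implicit in $O(\cdot)$
and $\asymp$, do not depend on $N$. Our scales are
\begin{equation}\label{scales}
\eta=N^{-1/(3\gamma-5)},\quad\delta=\eta^\gamma,\quad\Lambda=N\delta,\quad
B=N\delta^2\eta^{12},\quad r_0=\delta\eta^7 .
\end{equation}
Since $N\delta^3=\eta^5$, we have
\begin{equation}\label{scales2}
\Lambda^{-1/2}=\delta\eta^{-5/2},\qquad B=\eta^{17-\gamma},\qquad
N^{-1/2}=o(\delta).
\end{equation}
We will show that $N(\alpha-\alpha_N)>B$.

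\subsection{An interpolation with fluctuating variances}

We first discretize $\mu$. Put $q_l=lQ/N$ and $m_l=\zeta(q_l)$ for
$0\le l\le N$, put $m_{N+1}=1$, and $\mu_l=m_{l+1}-m_l$. Notice that
$m_0=0<m_1$. We group some of the levels into windows,
$$
I_0=\{l:0<q_l\le\eta\},\qquad I_k=\{l:u_k<q_l\le2u_k\},\qquad
u_k=2^{k-1}\eta^{1-18/\gamma}.
$$
Here $1\le k\le K$, and $K=O(\ln N)$ is the largest integer with $2u_K\le Q$.
The windows are disjoint, each has at least $cN\eta$ elements, and
$u_1/\eta\to\infty$. Let $l_k=\min I_k$. By (\ref{hyp}),
\begin{equation}\label{doubling}
m_{l_1}\asymp\delta\eta^{-18}=\frac1{B\eta},\qquad
\zeta(2u)\le C\zeta(u)\quad\mbox{for }0<u\le Q/2 .
\end{equation}

In Guerra's interpolation \cite{G}, an independent Gaussian field acts at each
level. We shift its variance by a quantity $\theta_k$ on the window $I_k$.
Let $\theta(l)=\theta_k$ for $l\in I_k$, and $\theta(l)=0$ outside the
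windows. Let $z_1,\dots,z_N$ be independent standard Gaussian vectors in
$\mathbb R^N$, and define
\begin{align}
\cH={}&\frac{\beta\sqrt t}2\,\sigma\cdot J\sigma-\frac{t\beta^2N}4|s|^4
+\sum_{l=1}^N\sqrt{w_l}\,z_l\cdot\sigma-\frac{(1-t)\beta^2QN}2|s|^2
\nonumber\\
&-\frac Q2\sum_{l=1}^N\theta(l)\,y_l+rN\big||s|^2-\varrho\big|,
\qquad w_l=\frac QN\big(\beta^2(1-t)+\theta(l)\big).\label{H}
\end{align}
The constants $y_l$ and $\varrho$ are specified below. The deterministic
parameters are
$$
0\le t\le1-\delta,\qquad-r_0\le\theta_0\le0,\qquad r_0\le r\le2r_0 .
$$
In contrast, $\theta_1,\dots,\theta_K$ are integration variables. Each ranges
over $[-r,r]$, with the measure $d\theta_k/(2r_0)$, of total mass at most $2$.
All $w_l$ are positive, since $r_0=o(\delta)$. By the {\it plain} model we
mean (\ref{H}) with $r=0$ and all $\theta_k$ fixed at $0$. It is defined for
$0\le t\le1$.

Let $\omega_l=(\theta_k,z_l)$ if $l=l_k$ for some $k\ge1$, and $\omega_l=z_l$
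otherwise. We write $d\omega_l$ for the corresponding reference measure, and
set
$$
V_N=\ln\int e^{\cH}d\nu^{\otimes N},\qquad
V_{l-1}=\frac1{m_l}\ln\int e^{m_lV_l}d\omega_l ,
$$
$$
\Psi(t,\theta_0,r)=E\,V_0+\frac{(1-t)\beta^2N}4\sum_{l=0}^N\mu_lq_l^2 .
$$
Sample first $g$, then each $\omega_l$ with density $e^{m_l(V_l-V_{l-1})}$,
and finally $\sigma$ with density $e^{\cH-V_N}$. This defines a probability
$\PP$, whose total density is $\exp(\cH-\sum_{l=0}^N\mu_lV_l)$. Let $\EE$ be
its expectation, and $\EE_l$ the conditional expectation given
$g,\omega_1,\dots,\omega_l$. We define
$$
M_l=\EE_ls,\qquad P_l=\EE_l\,ss^T,\qquad C_l=P_l-M_lM_l^T,
$$
$$
Y_l=|s|^2-\sum_{l'=l}^N\mu_{l'}|M_{l'}|^2 .
$$
All these quantities are bounded in norm by a constant.

If a prime denotes the derivative with respect to a variable in $\cH$ which is
not integrated in $V_l$, the recursion gives, for any function $f$ of $\sigma$,
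\begin{equation}\label{rule}
V_l'=\EE_l\cH',\qquad
(\EE_lf)'=\EE_l\Big[f\Big(\cH'-\sum_{l'>l}\mu_{l'}V_{l'}'-m_{l+1}V_l'\Big)\Big].
\end{equation}
Gaussian integration by parts in $z_l$ then shows that, for a vector valued
$f(\sigma)$,
\begin{equation}\label{ibp}
z_l\cdot f\qquad\mbox{and}\qquad
\sqrt{Nw_l}\;f\cdot\Big(s-\sum_{l'\ge l}\mu_{l'}M_{l'}\Big)
\end{equation}
have the same conditional mean, given $g,\omega_1,\dots,\omega_{l-1}$ and
$\theta(l)$. In particular, a derivative with respect to $w_l$ produces the
mean of $NY_l/2$.

We choose for $y_l$ and $\varrho$ the values of $\EE Y_l$ and $\EE|s|^2$ in the
plain model at $t=0$. There the sites are independent, and the recursion solves
the Parisi equation for $\sum_l\mu_l\delta_{q_l}$. The distribution function of
this measure is within $Q/N$ of $\zeta$ in $L^1$. So the plain value of $\Psi$
at $t=0$ is $N\alpha+O(1)$, and $\EE|M_l|^2=\Gamma(q_l)+O(1/N)$ there. By
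(\ref{rule}), $y_0$ is the second $x$-derivative of the solution at $(0,0)$.
If $\mu_l>0$, then $q_l$ is within $Q/N$ of the support of $\mu$. Hence
(\ref{opt}) and (\ref{marginal}) give
\begin{equation}\label{y}
y_l=\frac1\beta+\sum_{l'<l}\mu_{l'}q_{l'}+O(1/N),\qquad
\varrho=\frac1\beta+\sum_{l=0}^N\mu_lq_l+O(1/N).
\end{equation}

We now differentiate in $t$. After integration by parts in $g$, the first two
terms of (\ref{H}) contribute $-\frac{\beta^2N}4\sum_l\mu_l\EE\,\mathrm{tr}P_l^2$.
By (\ref{ibp}), the next two contribute
$\frac{\beta^2N}2\sum_l\mu_lq_l\EE|M_l|^2$. So Guerra's sum rule keeps its
usual form:
\begin{equation}\label{sumrule}
\partial_t\Psi=-\frac{\beta^2N}4\,\cR,\qquad\cR=\sum_{l=0}^N\mu_l\,\EE D_l,
\end{equation}
$$
D_l=(|M_l|^2-q_l)^2+2M_l\cdot C_lM_l+\mathrm{tr}\,C_l^2\ge0 .
$$
The same formula holds in the plain model, where $\Psi=N\alpha_N$ at $t=1$. The
new variables cost little on the scale $B$.

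\begin{lemma}\label{cost}
Uniformly in the parameters,
$$
\Psi(t,\theta_0,r)\le N\alpha+o(B),\qquad
\Psi(1-\delta,0,r_0)\ge N\alpha_N-o(B).
$$
\end{lemma}

\begin{proof}
Put $m=m_{l_1}$. By (\ref{scales}) and (\ref{doubling}), both $K\ln N/m$ and
$Nr_0^2K^2$ are $o(B)$. For a vector $\theta=(\theta_0,\dots,\theta_{K+1})$
with entries in $[-2r_0,2r_0]$, consider the {\it frozen} model, in which the
$\theta_k$ are constants and the last term of (\ref{H}) is replaced by
$\theta_{K+1}N(|s|^2-\varrho)$. Call $V_l^\theta$ its recursion. By (\ref{ibp}),
\begin{equation}\label{lip}
|\partial V_l^\theta/\partial\theta_k|\le CN\qquad\mbox{for }l<l_k,\quad k\le K .
\end{equation}

For the lower bound, drop the last term of (\ref{H}), which is nonnegative.
Then, for $k=K,\dots,1$, restrict the integral over $\theta_k$ to
$|\theta_k|\le1/N$, and replace $\theta_k$ by $0$. By (\ref{lip}), each step
costs at most $C+\ln N/m$. We are left with the plain model at $t=1-\delta$,
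whose value is at least $N\alpha_N$ by (\ref{sumrule}).

For the upper bound, (\ref{sumrule}) allows us to take $t=0$. Put
$l_*=l_1-1$. We claim that, for $l\ge l_*$,
$$
V_l\le\frac1m\ln\sum_\theta e^{mV_l^\theta}+\frac Cm\,\#\{k\ge1:l_k>l\}.
$$
The sum runs over $\theta_{K+1}=\pm r$, and over
$\theta_k\in N^{-1}\mathbb Z\cap[-r,r]$ for those $k$ with $l_k>l$. The other
entries keep their actual values. For $l=N$ the claim follows from
$e^{|x|}\le e^x+e^{-x}$ and $m\le1$. Integration over $z_l$ preserves it, by
Minkowski's inequality in $L^{m_l/m}$. The integral over $\theta_k$ is at most
twice the supremum of the integrand, and (\ref{lip}) lets us move $\theta_k$ to
the grid. This proves the claim, and gives
$V_{l_*}\le\max_\theta V_{l_*}^\theta+o(B)$.

At $t=0$ the frozen model factorizes:
$V_{l_*}^\theta=\sum_i\psi(x_i,\theta)$, where $x_i$ is the total field at site
$i$ from the levels up to $l_*$. The first and second derivatives of $\psi$ in
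$\theta_1,\dots,\theta_{K+1}$ are bounded, and so are those of $V_0^\theta/N$
in all entries of $\theta$. Indeed, by (\ref{rule}) and integration by parts,
they are signed combinations, of bounded total weight, of averages of products
of bounded spins. Let $\bar\theta=(\theta_0,0,\dots,0)$. Taylor's formula gives
$$
V_{l_*}\le V_{l_*}^{\bar\theta}+U+o(B),\qquad
U=2r_0\sum_{k=1}^{K+1}\Big|\sum_{i=1}^N\partial_{\theta_k}\psi(x_i,\bar\theta)\Big| .
$$
Since all $m_l\le1$, Jensen's inequality at the levels $l_*,\dots,1$ yields
$$
V_0\le V_0^{\bar\theta}+\ln\EE^{\bar\theta}e^U+o(B),
$$
where $\EE^{\bar\theta}$ refers to the frozen model. By the choice of $y_l$ and
$\varrho$, the gradient of $V_0^\theta$ vanishes at $\theta=0$. Consequently
$V_0^{\bar\theta}\le V_0^0+CNr_0^2$, and
$\EE^{\bar\theta}\partial_{\theta_k}\psi(x_i,\bar\theta)=O(r_0)$. The $x_i$ are
independent under $\EE^{\bar\theta}$. Hoeffding's lemma, applied to each of the
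$2^{K+1}$ choices of signs in $U$, gives
$\ln\EE^{\bar\theta}e^U\le CK+CNr_0^2K^2=o(B)$.
\end{proof}

\subsection{Consequences of a small correction}

From now on we suppose, for contradiction, that
\begin{equation}\label{absurd}
N(\alpha-\alpha_N)\le B .
\end{equation}
We select the parameters by a contact point argument, in the spirit of
\cite{M}. On the box $[1-2\delta,1-\delta]\times[-r_0,0]\times[r_0,2r_0]$,
maximize
$$
\Psi(t,\theta_0,r)-4B\Big(\frac{1-\delta-t}\delta-\frac{\theta_0}{r_0}
+\frac{r-r_0}{r_0}\Big).
$$
By Lemma \ref{cost} and (\ref{absurd}), this function is at least $N\alpha-2B$
at the corner $(1-\delta,0,r_0)$. It is at most $N\alpha-3B$ on the three faces
which do not contain that corner. At a maximum point we can therefore decrease
$t$, decrease $\theta_0$, and increase $r$. Hence
\begin{equation}\label{contact}
-\partial_t\Psi\le\frac{4B}\delta,\qquad
-\partial_{\theta_0}\Psi\le4N\delta\eta^5,\qquad
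\partial_r\Psi\le4N\delta\eta^5 .
\end{equation}
We keep the parameters at this point for the rest of the Section. The first
inequality says that
\begin{equation}\label{R}
\cR\le C\delta\eta^{12}.
\end{equation}

The other two inequalities control the variable $Y=Y_0-1/\beta$, which measures
the deviation of the susceptibility from the value (\ref{marginal}). Let $S_k$
be the average of $Y_l-y_l$ over $l\in I_k$. By (\ref{y}),
\begin{align}
Y&=S_k-\frac1{|I_k|}\sum_{l\in I_k}\sum_{l'<l}\mu_{l'}(|M_{l'}|^2-q_{l'})+O(1/N),
\label{Y1}\\
Y&=|s|^2-\varrho-\sum_{l=0}^N\mu_l(|M_l|^2-q_l)+O(1/N).\label{Y2}
\end{align}
By (\ref{ibp}), $\partial_{\theta_0}\Psi=\frac Q2|I_0|\,\EE S_0$, so that
$\EE S_0\ge-C\delta\eta^4$. Since $m_l=O(\delta)$ on $I_0$, (\ref{Y1}) gives
$\EE Y\ge-C\delta$.

For $1\le k\le K$ write $\EE^{(k)}=\EE_{l_k-1}$, and let $\EE^{(K+1)}$ be the
identity. Let $\pi_k$ be the conditional Lebesgue density of $\theta_k$ under
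$\EE^{(k)}$. By (\ref{rule}) and (\ref{ibp}), $\pi_k'/\pi_k$ is $m_{l_k}$ times
the mean of $\frac Q2|I_k|S_k$, conditioned also on $\theta_k$. Integrating over
$[-r,r]$, we find
$$
\frac Q2|I_k|\,\EE^{(k)}S_k=\frac{\pi_k(r)-\pi_k(-r)}{m_{l_k}} .
$$
The same boundary values appear, both with a plus sign, when we enlarge the
interval of integration:
$$
\partial_r\Psi=\sum_{k=1}^K\EE\,\frac{\pi_k(r)+\pi_k(-r)}{m_{l_k}}
+N\,\EE\big||s|^2-\varrho\big| .
$$
This is the reason for letting the variances fluctuate. From (\ref{contact}) we
get
$$
\EE\big|\EE^{(k)}S_k\big|\le C\delta\eta^4,\qquad
\EE\big||s|^2-\varrho\big|\le C\delta\eta^4 .
$$
By the Cauchy-Schwarz inequality, the averaged sum in (\ref{Y1}) has second
moment at most $\zeta(2u_k)\cR$, and the sum in (\ref{Y2}) has second moment at
most $\cR$. We put $u_{K+1}=2u_K$, so that $\zeta(u_{K+1})\ge c$. Finally, by
(\ref{hyp}), the levels with $q_l\in(\eta,2\eta]$ have total weight
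$\sum\mu_l\ge c\delta$, and so do those with $q_l\in(3\eta,4\eta]$. Together
with (\ref{doubling}) and (\ref{R}), these remarks prove the following.

\begin{lemma}\label{good}
Assume (\ref{absurd}). At the selected parameters $\EE Y\ge-C\delta$, and for
$1\le k\le K+1$ one can write
$$
\EE^{(k)}Y=e_k+f_k,\qquad\EE|e_k|\le C\delta\eta^4,\qquad
\EE f_k^2\le C\zeta(u_k)\,\delta\eta^{12}.
$$
In particular $\EE f_1^2\le C\delta^2\eta^{-6}$. Moreover, there are levels
$a,b$ such that
\begin{equation}\label{ab}
q_a\in(\eta,2\eta],\qquad q_b\in(3\eta,4\eta],\qquad
\EE D_a+\EE D_b\le C\eta^{12}.
\end{equation}
\end{lemma}

We also need to know that the low levels are almost Gaussian under $\PP$. Since
$1-t\asymp\delta$, we have $Nw_l\asymp\delta$. The function $V_l$ is
$\sqrt{QNw_l}$-Lipschitz in $z_l$. If $q_l\le5\eta$, then $\omega_l=z_l$, and
Jensen's inequality and Gaussian concentration give
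$$
\int e^{2m_l(V_l-V_{l-1})}d\omega_l\le\exp(2m_l^2QNw_l).
$$
The sum of the exponents over these levels is $O(\delta^2\Lambda\eta)=o(1)$.
Therefore:
\begin{itemize}
\item[(G)] Given the past, the joint law of any consecutive $z_l$ with
$q_l\le5\eta$ has a density of $L^2$ norm at most $2$ with respect to the
standard Gaussian measure.
\end{itemize}

\subsection{Comparison with the spectral edge}

Let $\nabla_{ij}=(\beta\sqrt{tN/2})^{-1}\partial/\partial g_{ij}$. Then
$\nabla_{ij}\cH=s_is_j$, and $\nabla V_l=P_l$. Integration by parts in the
couplings will produce the vectors $T_p$, with components
$(T_p)_j=\sum_i\nabla_{ij}(M_p)_i$. They are almost parallel to $M_p$.

\begin{lemma}\label{div}
Assume (\ref{absurd}). For $p\in\{a,b\}$,
$$
\EE\,\big|T_p-(\beta^{-1}+\EE_pY)M_p\big|\le C\delta .
$$
\end{lemma}

\begin{proof}
We have $m_{p+1}=O(\delta)$ and $P_lM_l=|M_l|^2M_l+C_lM_l$. So (\ref{rule})
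gives
\begin{align}
T_p&=\EE_p\Big[|s|^2s-\sum_{l>p}\mu_lP_lM_l\Big]+O(\delta)\nonumber\\
&=(\beta^{-1}+\EE_pY)M_p+\EE_p[Y(s-M_p)]-\sum_{l>p}\mu_l\,\EE_p[C_lM_l]+O(\delta).
\label{T}
\end{align}
To estimate the two middle terms, consider the matrix
$$
H=m_pC_p+\sum_{l\ge p}\mu_l\,\EE_pC_l .
$$
As $\EE_pC_l$ decreases with $l$ in the sense of quadratic forms,
\begin{equation}\label{HC}
m_{l+1}\EE_pC_l\le H\qquad\mbox{for }l\ge p .
\end{equation}

Fix the variables up to level $p$, and a unit vector $v$. Let
$\xi=\sum\sqrt{Nw_l}\,z_l\cdot v$ and $\tau=\sum Nw_l$, both sums being over
$q_p<q_l\le q_p+\eta$. Thus $\tau\asymp\Lambda\eta$. Formula (\ref{ibp}) with
$f=(v\cdot s)v$ gives
$$
\EE_p[(v\cdot s)\,\xi]=\tau\,\big(v\cdot Hv+O(\delta)\big).
$$
By (G), the left side is $O(\sqrt\tau)$. Using (\ref{scales2}), we obtain a
deterministic bound on the operator norm,
\begin{equation}\label{Hb}
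\|H\|\le h\equiv C\delta\eta^{-3}.
\end{equation}
By the Cauchy-Schwarz inequality,
$$
\Big|\sum_{l>p}\mu_l\,\EE_p[v\cdot C_lM_l]\Big|
\le h^{1/2}\Big(\sum_{l>p}\mu_l\,\EE_pD_l\Big)^{1/2}.
$$
The right side does not depend on $v$, and its mean is at most
$(h\cR)^{1/2}=o(\delta)$.

For the remaining term of (\ref{T}), put $M^{(0)}=M_p$ and $M^{(k)}=\EE^{(k)}s$.
Then
$$
\EE_p[Y\,v\cdot(s-M_p)]
=\sum_{k=0}^K\EE_p\big[(e_{k+1}+f_{k+1})\;v\cdot(M^{(k+1)}-M^{(k)})\big].
$$
The conditional second moment of $v\cdot(M^{(k+1)}-M^{(k)})$ is at most
$\|C_p\|$ for $k=0$. For $k\ge1$ it is at most $h/\zeta(u_k)$, by (\ref{HC}).
These bounds do not depend on $v$ either. Also $\EE\|C_p\|\le C\eta^6$, by
(\ref{ab}). Hence Lemma \ref{good} and (\ref{doubling}) give
$$
\EE\big|\EE_p[Y(s-M_p)]\big|
\le CK\delta\eta^4+C\eta^3\cdot\delta\eta^{-3}+CK(h\,\delta\eta^{12})^{1/2}
\le C\delta .
$$
This completes the estimate of (\ref{T}).
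\end{proof}

Let $p,p'\in\{a,b\}$, and let $\varphi$ be a smooth function of
$g,z_1,\dots,z_b$, with $|\varphi|\le1$ and bounded gradient. The density of
these variables under $\PP$ has logarithmic derivative
$\sum_{l=1}^bm_l(P_l-P_{l-1})$ with respect to $\nabla$. The norm of this matrix
is at most $2Qm_b=O(\delta)$. So integration by parts in $g$ gives
$$
\EE[\varphi\,M_p\cdot JM_{p'}]=\beta\sqrt t\;
\EE\big[\varphi\,(T_p\cdot M_{p'}+T_{p'}\cdot M_p)
+M_p\cdot(\nabla\varphi)M_{p'}\big]+O(\delta).
$$
By (\ref{ab}), and since $\EE(M_a\cdot(M_b-M_a))^2\le\EE\,M_a\cdot C_aM_a$,
\begin{equation}\label{gram}
\EE\,(M_p\cdot M_{p'}-q_{p\wedge p'})^2\le C\eta^{12}.
\end{equation}
Moreover $\EE_pY=\EE_pe_1+\EE_pf_1$. So, in the terms containing $\EE_pY$ or
$\EE_{p'}Y$, we can replace $M_p\cdot M_{p'}$ by $q_{p\wedge p'}$ with an error
$O(\delta\eta^3)$. Put $x_p=\EE[\varphi\,\EE_pY]$. By Lemma \ref{div}, and since
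$1-t=O(\delta)$,
\begin{equation}\label{stein}
\EE[\varphi\,M_p\cdot(J-2)M_{p'}]=\beta\sqrt t\,
\Big(q_{p\wedge p'}(x_p+x_{p'})+\EE[M_p\cdot(\nabla\varphi)M_{p'}]\Big)+O(\delta).
\end{equation}

We use this identity twice. First take $\varphi=1$ and $p=p'$. Since
$\EE Y\ge-C\delta$, we get $\EE[M_p\cdot(2-J)M_p]\le C\delta$. Let $\lambda$ be
the maximum of $2$ and the largest eigenvalue of $J$. This eigenvalue has mean
at most $2$ and variance $O(1/N)$ \cite{DS}, and $g$ keeps its Gaussian law
under $\PP$. Hence $\EE(\lambda-2)=O(N^{-1/2})=o(\delta)$, and
$$
\EE[M_p\cdot(\lambda-J)M_p]\le C\delta .
$$
The matrix $\lambda-J$ is positive semidefinite. By the Cauchy-Schwarz
inequality, the left side of (\ref{stein}) is then $O(\delta)$ for {\it every}
$\varphi$ with $|\varphi|\le1$, and for all $p,p'\in\{a,b\}$.

Next take
$$
\varphi=\sin\frac{V_b-V_a}{\sqrt\Lambda},\qquad
\nabla\varphi=\frac{P_b-P_a}{\sqrt\Lambda}\,\cos\frac{V_b-V_a}{\sqrt\Lambda}.
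$$
The function $V_b$ is $C\sqrt{\Lambda\eta}$-Lipschitz in $z_{a+1},\dots,z_b$.
With $E'$ the Gaussian average over these variables,
$$
E'V_b\le V_a\le m_b^{-1}\ln E'e^{m_bV_b}\le E'V_b+C\delta\Lambda\eta .
$$
As $\delta\sqrt\Lambda\to0$, Gaussian concentration and (G) show that
$(V_b-V_a)/\sqrt\Lambda\to0$ in $\PP$-probability. So the mean $\kappa$ of the
cosine is at least $1/2$. By (\ref{ab}) and (\ref{gram}),
$M_p\cdot(P_b-P_a)M_{p'}$ equals $q_pq_{p'}-q_a^2$, up to $O(\eta^6)$ in $L^1$.
Hence (\ref{stein}) becomes
$$
q_{p\wedge p'}(x_p+x_{p'})+\kappa\Lambda^{-1/2}(q_pq_{p'}-q_a^2)=O(\delta).
$$
Up to errors $O(\delta/\eta)$, the three choices of $p,p'$ read
$$
x_a=0,\qquad
x_b=-\frac\kappa{\sqrt\Lambda}\,\frac{q_b^2-q_a^2}{2q_b},\qquad
x_a+x_b=-\frac\kappa{\sqrt\Lambda}\,(q_b-q_a).
$$
Eliminating $x_a$ and $x_b$, we find
$$
\frac\kappa{\sqrt\Lambda}\,\frac{(q_b-q_a)^2}{2q_b}=O(\delta/\eta).
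$$
By (\ref{scales2}) and (\ref{ab}), the left side is at least
$c\,\delta\eta^{-3/2}$. This is impossible for large $N$. Thus (\ref{absurd})
fails, and we have proved our first result.

\begin{theorem}\label{lower}
Let $\nu$ be symmetric with finite support. Suppose that the model (\ref{Z})
has a Parisi measure with $\mu([0,q])\sim cq^\gamma$ as $q\downarrow0$, where
$c>0$ and $\gamma>18$. Then, for all large $N$,
$$
N(\alpha-\alpha_N)\ge N^{(\gamma-17)/(3\gamma-5)} .
$$
\end{theorem}

\section{Models with slow convergence}

We now produce models with $\gamma$ as large as we wish. We start from spins
which share many moments with a Gaussian, at their critical temperature. Then
we enter the glassy phase, and adjust the distribution so that $\Phi(0,\cdot)$
remains quadratic to high order at the origin.

\subsection{A family of critical models}

Let $n$ be even, and let $\nu_0$ be the $n$-point Gauss quadrature of the
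standard Gaussian measure. We recall its classical properties \cite{Sz}. It is
symmetric, and its atoms lie in $[-2\sqrt n,2\sqrt n]\setminus\{0\}$. Its
moments of order less than $2n$ are Gaussian. Its even moments never exceed the
Gaussian ones, and its cumulant of order $2n$ is $-n!$. We take $Q=5n$.

For $\beta=1$ and $\mu=\delta_0$ one has
$\Phi(q,x)=\ln\int e^{x\sigma-q\sigma^2/2}d\nu_0$, and $X_q$ is distributed as
$q\sigma+W_q$. So $\Gamma(q)=E\,\hat\sigma(y)^2$, where
$$
y=\rho\,\sigma+\sqrt{1-\rho^2}\,z,\qquad\rho^2=\frac q{1+q},\qquad
\hat\sigma(y)=E(\sigma|y),
$$
and $z$ is an independent unit Gaussian. Let us check that, for large $n$,
\begin{equation}\label{sub}
\Gamma(q)<q\qquad\mbox{for }0<q\le Q .
\end{equation}
Since $\Gamma<E\sigma^2=1$, we may assume $q<1$, that is, $\rho^2<1/2$. We use a
Hermite expansion, as in \cite{WV}. The density of $y$ with respect to the
standard Gaussian measure is
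$$
f=1+\sum_{k\ge2n}\frac{\rho^k\,E\,\mathrm{He}_k(\sigma)}{k!}\,\mathrm{He}_k .
$$
Only even $k$ contribute. For them, the domination of the moments gives
$$
|E\,\mathrm{He}_k(\sigma)|=|E(\sigma+iz)^k|\le E(\sigma^2+z^2)^{k/2}
\le2^{k/2}(k/2)!\le\sqrt{(k+1)!}\,.
$$
Hence the Gaussian $L^2$ norm of $f'$ satisfies
$\|f'\|^2\le\rho^{10}\sum_{k\ge2n}k(k+1)2^{5-k}$. A direct computation gives
$f'/f=\rho(\hat\sigma-\rho y)/(1-\rho^2)$. Therefore
\begin{align*}
\Gamma(q)-\rho^2=E(\hat\sigma(y)-\rho y)^2
&=\frac{1-\rho^2}\rho\,E\big[f'(z)(\hat\sigma(z)-\rho z)\big]\\
&\le\frac{2\sqrt n+1}\rho\,\|f'\|<\rho^4,
\end{align*}
if $n$ is large. As $\rho^2+\rho^4\le q$, this proves (\ref{sub}). We fix such
an $n$, with $n\ge12$.

Now move the $n/2$ positive atoms and their weights, keeping the symmetry. The
moments of order $0,2,\dots,2n-2$ are local coordinates for these $n$
parameters, since the Jacobian is a nonzero multiple of a confluent Vandermonde
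determinant. So there is a closed ball $\mathcal B$, centered at
$0\in\mathbb R^{n-2}$, with a continuous family $(\nu_c)_{c\in\mathcal B}$ of
symmetric probability measures having $n$ atoms, variance $1$, and cumulants
$c=(c_4,c_6,\dots,c_{2n-2})$.

For each of them, with $\beta=1$ and $\mu=\delta_0$, (P3) gives
$\Gamma(q)=q-q^2+O(q^3)$, uniformly in $c$. Away from $q=0$ we can use
continuity in $c$. After shrinking $\mathcal B$, we may thus assume that every
$\nu_c$ satisfies (\ref{sub}), has $\sigma^2<Q$ on its support, and has
cumulant of order $2n$ at most $-1$.

\subsection{Tuning in the glassy phase}

For a general $\mu$ and the spin distribution $\nu_c$, put
$$
\Theta(c,\mu)=\big(\Phi_4(0,0),\Phi_6(0,0),\dots,\Phi_{2n-2}(0,0)\big).
$$
For $\mu=\delta_0$, $\Phi(0,\cdot)$ is the cumulant generating function of
$\nu_c$, so that $\Theta(c,\delta_0)=c$. By (P1), we can choose $\bar q>0$ such
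that, for $1\le\beta\le2$, $c\in\mathcal B$, and $\mu$ carried by $[0,\bar q]$,
\begin{equation}\label{qbar}
c-\Theta(c,\mu)\in\mathcal B,\qquad\Phi_{2n}(0,0)\ne0,\qquad
12\,Q\beta^2\bar q\,e^{2\beta^2Q\bar q}\le1 .
\end{equation}

If $\beta>1$ is close enough to $1$, all Parisi measures of all the $\nu_c$ are
carried by $[0,\bar q]$. To see this, take any sequence with $\beta\to1$, along
which $c$ and the Parisi measures converge. At $\beta=1$ the only minimizer is
$\delta_0$, by (P2) and (\ref{sub}). So the measures converge to $\delta_0$, and
the functions $\Gamma$ converge uniformly to one which satisfies (\ref{sub}).
By (\ref{opt}), the supports shrink to $\{0\}$. Compactness gives the claim.

Fix such a $\beta$. On the compact convex set
$\mathcal B\times\mathrm{Prob}([0,\bar q])$, consider the correspondence
$$
(c,\mu)\longmapsto\{c-\Theta(c,\mu)\}\times\{\mbox{Parisi measures of }\nu_c\}.
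$$
By (P1) and (P2), it has closed graph and nonempty convex values. The
Kakutani-Fan-Glicksberg theorem gives a fixed point. We obtain a distribution
$\nu=\nu_c$, and a Parisi measure $\mu$ for it, with $\Theta(c,\mu)=0$. Since
$\Phi$ is even in $x$, this means that
\begin{equation}\label{flat}
\Phi_j(0,0)=0\quad\mbox{for }3\le j\le2n-1,\qquad\Phi_{2n}(0,0)\ne0 .
\end{equation}

Next we show that the support of $\mu$ is an interval $[0,q_*]$, with $q_*>0$.
First, $\mu\ne\delta_0$, because otherwise $\Gamma'(0)=\beta^2>1$, against
(\ref{opt}). We exclude gaps through the sign of $\Gamma'''$, as was done for
Ising spins in \cite{Zh}, \cite{Lo}. By (P3), almost everywhere,
\begin{equation}\label{G2}
\Gamma''=\beta^4E\big(\Phi_3^2-2\zeta\,\Phi_2^3\big).
\end{equation}
Suppose that $u<v$, that $v$ is in the support, that $u$ is in the support or
is $0$, and that $\zeta$ has a constant value $m$ on $(u,v)$. Then
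$\Gamma(u)=u$ and $\Gamma(v)=v$, so the mean of $\Gamma'$ on $(u,v)$ is $1$.

If $m=0$, then $\Gamma''>0$ on $(u,v)$. Indeed, $X_q$ is Gaussian there, and
$\Phi_3(q,\cdot)$ cannot vanish identically, since $\Phi_1$ is bounded and
strictly increasing. This gives $\Gamma'(v)>1$, against (\ref{opt}).

If $m>0$, then $u$ is in the support, and (P3) gives on $(u,v)$
$$
\Gamma'''=\beta^6E\big(\Phi_4^2-12m\,\Phi_2\Phi_3^2+6m^2\Phi_2^4\big).
$$
By symmetry $E\,\Phi_3=0$. Since $\Phi_2\le Q$, the Malliavin derivative of
$X_q$ is bounded by $\beta e^{\beta^2Qq}$. The Gaussian Poincar\'e inequality
then gives $E\,\Phi_3^2\le\beta^2q\,e^{2\beta^2Qq}E\,\Phi_4^2$, and
$\Gamma'''>0$ by (\ref{qbar}). So $\Gamma'$ is strictly convex, and at most $1$
at both ends. Its mean cannot be $1$, and gaps are excluded.

It follows that $\Gamma(q)=q$ on $[0,q_*]$. By (\ref{G2}) and right continuity,
\begin{equation}\label{zeta}
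\zeta(q)=\frac{E\,\Phi_3^2}{2E\,\Phi_2^3}\qquad\mbox{for }0\le q<q_* .
\end{equation}
Put $A_j(q)=E\,\Phi_j(q,X_q)^2$. For $j\ge3$, each product in the drift in (P3)
has a factor with index between $3$ and $j$. Thus
$$
A_j'=\beta^2A_{j+1}+O(A_3+\dots+A_j).
$$
By (\ref{flat}) and induction on $i$, we get $A_j=O(q^i)$ for $3\le j\le2n-i$.
The error term above is therefore $O(q^{2n-j})$. Starting from $A_{2n}(0)>0$,
and integrating for $j=2n-1,\dots,3$, we find
$$
A_3(q)\sim A_{2n}(0)\,\frac{(\beta^2q)^{2n-3}}{(2n-3)!}\qquad
\mbox{as }q\downarrow0 .
$$
By (\ref{zeta}), assumption (\ref{hyp}) holds with $\gamma=2n-3>18$. Theorem
\ref{lower} now gives the first statement of our main result.

\begin{theorem}\label{main}
For every sufficiently large even $n$, and every $\beta>1$ sufficiently close
to $1$ (depending on $n$), there is a symmetric spin distribution with $n$
values and unit variance such that the model (\ref{Z}) satisfies
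\begin{equation}\label{result}
\alpha-\alpha_N\ge N^{-(2n+3)/(3n-7)}\qquad\mbox{for all large }N .
\end{equation}
Given $\varepsilon>0$, if $n$ is large enough, then
$\alpha-\alpha_N\ge N^{-2/3-\varepsilon}$ for all large $N$, and the loss in
(\ref{super}) for two equal blocks satisfies
\begin{equation}\label{defect}
2N\alpha_{2N}-2N\alpha_N\ge N^{1/3-\varepsilon}\qquad
\mbox{for infinitely many }N .
\end{equation}
\end{theorem}

For the last statement, choose $n$ with $(2n+3)/(3n-7)<2/3+\varepsilon$. If
(\ref{defect}) failed, then for all large $N$ we would have
$$
\alpha-\alpha_N=\sum_{j\ge0}(\alpha_{2^{j+1}N}-\alpha_{2^jN})
\le CN^{-2/3-\varepsilon},
$$
in contradiction with (\ref{result}). This completes the proof.

\section{Conclusions and outlook}

The interpolation of \cite{GT} gives the thermodynamic limit for all spin
distributions at once. We have shown that no estimate
$\alpha-\alpha_N=O(N^{-\omega})$ with $\omega>2/3$ can hold in the same
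generality. This remains so for finitely many spin values at zero field, even
if the constant may depend on the distribution and on the temperature. Likewise,
the superadditivity inequality cannot be reversed up to an error $O(N^a)$ with
$a<1/3$.

We have not optimized the exponent in Theorem \ref{lower}. A heuristic
comparison with a spherical model, confined to the overlaps for which
$q\zeta(q)\le N^{-1/3}$, suggests that the neighborhood of the origin
contributes $N^{\gamma/(3\gamma+3)}$ to $N(\alpha-\alpha_N)$. We do not prove
this. It would also be interesting to know whether (\ref{defect}) holds for all
large $N$, and whether the upper bound of \cite{AL} extends to every finite spin
distribution. In that case, Theorem \ref{main} would identify $2/3$ as the exact
exponent of the whole class.

\end{document}
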